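# When is the Cramér-Rao bound the minimax risk? The sample mean in multivariate exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a natural exponential family on $\mathbb R^s$, the mean of $n$ observations has risk $s/n$ when squared error is normalized by the Fisher information. For $s=1$ it is classical that this is the minimax risk whenever the moment generating function is finite everywhere. We show that this fails for every $s\ge2$, and we locate the growth rate at which it fails. Let $M(r)$ be the maximum of the moment generating function over the ball of radius $r$, and let $\Psi$ be a continuous increasing function whose $(s-1)$-fold iterate is the exponential. If $\log\log M(r)=O(\Psi(r))$, the sample mean is minimax at every sample size. For each $\varepsilon>0$ there is a family with $\log\log M(r)=O(\Psi(r^{1+\varepsilon}))$ in which it is minimax at no sample size. The lower bound comes from the multivariate van Trees inequality.

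*Key words:* exponential families, minimax estimation, normalized quadratic risk, van Trees inequality, fractional iteration.

## 1. Introduction

Measured in units of Fisher information, the Cramér-Rao bound for an $s$-dimensional parameter is $s/n$. Gill and Levit (1995) showed, in their normalized risk inequality, that it also bounds the maximal risk of biased estimators once a term of order $n^{-2}$ is subtracted. That term measures the information in a prior, and asymptotically it is harmless. One may still ask whether it is needed, that is, whether $s/n$ is the exact minimax risk for given $n$.

The natural setting for this question is the mean of an exponential family, where the sample mean has risk exactly $s/n$. Some condition is required: for the gamma family a constant multiple of the sample mean has smaller constant risk. In one dimension the condition can be very mild. Girshick and Savage (1951) proved that the sample mean is minimax whenever the natural parameter ranges over the whole line. In fact it is then admissible, and an admissible estimator with constant risk is minimax. In higher dimensions admissibility is lost, already for normal and Poisson means (Stein, 1956; Clevenson and Zidek, 1975). Minimaxity survives in those examples, and one might expect it to survive in general.

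Here we show that it does not. In every dimension $s\ge2$ there is a family, with all exponential moments finite, in which the sample mean is not minimax for any $n$. On the other hand a very weak growth condition on the moment generating function restores minimaxity, whatever the dependence between the coordinates. The critical growth depends on the dimension through the $(s-1)$-th compositional root of the exponential function.

In terms of tails, suppose the probability of exceeding $y$ in norm is at most $\exp(-yq(y))$ for large $y$. Then $q(y)=(\log y)^a$, $a>0$, is enough in every dimension. In the plane $q(y)=\log\log y$ is enough, but $(\log\log y)^a$ with $a<1$ is not. From dimension three on, no power of $\log\log y$ is enough.

Further one-dimensional results are due to Hodges and Lehmann (1951), Karlin (1958) and Brown and Gajek (1990). The multivariate results known to us concern particular families, such as the multinomial (Olkin and Sobel, 1979), or concern admissibility under unnormalized loss (Brown and Hwang, 1982). The connection between least prior information and a principal eigenvalue goes back to Levit (1980); see also Tsang (2020). Our priors are functions of the Kullback-Leibler divergence from a centre, as are the conjugate priors of Diaconis and Ylvisaker (1979) and their versions for the mean parameter (Consonni and Veronese, 1992). Proposition 1 is analogous to the relation between volume growth and spectrum in Brooks (1981). The main new step in the lower bound is to let the centre move.

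## 2. The normalized risk inequality

Let $\nu$ be a probability measure on $\mathbb R^s$, not concentrated on a hyperplane. We suppose throughout that
$$\kappa(\theta)=\log\int e^{\theta^\top x}\nu(\mathrm dx)<\infty\qquad\text{for all }\theta\in\mathbb R^s .$$
The observations $X_1,\dots,X_n$ are independent with distribution $\mathrm P_\theta(\mathrm dx)=e^{\theta^\top x-\kappa(\theta)}\nu(\mathrm dx)$. They have mean $\mu=\nabla\kappa(\theta)$ and positive definite covariance matrix $V=\nabla^2\kappa(\theta)$. The map $\theta\mapsto\mu$ is a diffeomorphism onto the interior $\mathcal M$ of the convex support of $\nu$ (Barndorff-Nielsen, 1978, Chapter 9). We write $\theta(\mu)$ for its inverse.

The information for $\mu$ is $V^{-1}$. The minimax normalized risk is
$$R_n=\inf_T\sup_\theta\mathrm E_\theta\,(T-\mu)^\top V^{-1}(T-\mu),$$
the infimum being over all estimators with values in $\mathbb R^s$. The sample mean $\overline X_n$ shows that $R_n\le s/n$. Invertible affine transformations of the observations leave $R_n$ unchanged.

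Let $\lambda$ be a Lipschitz probability density for $\mu$, positive on the interior of a smoothly bounded compact subset of $\mathcal M$ and zero elsewhere. Theorem 1 of Gill and Levit (1995), with their matrix $B$ equal to $V$ and their $C$ the identity, gives
$$R_n\ \ge\ \frac{s^2}{ns+\widetilde{\mathcal I}(\lambda)},\qquad \widetilde{\mathcal I}(\lambda)=\int\frac{\nabla\lambda^\top V\,\nabla\lambda}{\lambda}\,\mathrm d\mu. \tag{1}$$

Let $\kappa^*(\mu)=\sup_\theta(\theta^\top\mu-\kappa(\theta))$, and define
$$D(z,\theta)=\kappa^*(z)+\kappa(\theta)-\theta^\top z,\qquad z\in\mathcal M,\ \theta\in\mathbb R^s .$$
This is the Kullback-Leibler divergence of $\mathrm P_{\theta(z)}$ from $\mathrm P_\theta$. It is non-negative, convex in each argument, and zero just when $\theta=\theta(z)$. Its sublevel sets in $\theta$ are therefore compact, with smooth boundary at positive levels. Put
$$U(z,L)=\mathrm{vol}\{\mu\in\mathcal M:\ D(z,\theta(\mu))\le L\},$$
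which is positive and finite for $L>0$.

**Proposition 1.** *If $R_n<s/n$ for some $n$, then there exists $H>0$ such that*
$$U(z,L+H)\ge2\,U(z,L)\qquad\text{for all }z\in\mathcal M,\ L>0. \tag{2}$$

**Proof.** By (1), every prior of the above kind has $\widetilde{\mathcal I}(\lambda)\ge a$, where $a=s^2/R_n-ns>0$. Fix $z$ and write $d(\mu)=D(z,\theta(\mu))$. Then $\nabla d=V^{-1}(\mu-z)$, so that
$$\nabla d^\top V\nabla d=(\mu-z)^\top\nabla d .$$
Let $f$ equal 1 on $[0,L]$, vanish beyond $L+H$, and be linear in between. Take $\lambda$ proportional to $f(d)^2$, and let $F(x)=\int_x^\infty f'(y)^2\,\mathrm dy$. Integration by parts gives
$$\int f'(d)^2\,\nabla d^\top V\nabla d\;\mathrm d\mu=-\int(\mu-z)^\top\nabla F(d)\,\mathrm d\mu=s\int F(d)\,\mathrm d\mu\le\frac sH\,U(z,L+H).$$
Since $\int f(d)^2\,\mathrm d\mu\ge U(z,L)$, we find
$$a\le\widetilde{\mathcal I}(\lambda)\le\frac{4s\,U(z,L+H)}{H\,U(z,L)} .$$
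Take $H=8s/a$. □

**Example.** *Bounded observations.* If $\nu$ has bounded support then $U(z,L)\le\mathrm{vol}\,\mathcal M<\infty$, and (2) cannot hold. So the sample mean is minimax for all $n$. One centre $z$ suffices here. In the next section we use the fact that $H$ is the same for all centres. □

## 3. Light tails: minimaxity of the sample mean

For large $r$ define
$$\Gamma(r)=\log\max_{|\theta|\le r}\kappa(\theta),$$
which is the quantity $\log\log M(r)$ of the abstract. We write $\Psi^{[m]}$ for the $m$-fold iterate of a function $\Psi$, with $\Psi^{[0]}$ the identity.

**Assumptions:**

1) $\Psi$ is continuous and strictly increasing on $[0,\infty)$, and $\Psi(r)\ge r$.

2) $\Psi^{[s-1]}(r)\le e^r$ for all large $r$.

3) For some constant $C$, $\ \Gamma(r)\le C\,\Psi(Cr)$ for all large $r$.

**Theorem 1.** *Under conditions 1)–3), $R_n=s/n$ for every $n$.*

**Proof.** Suppose not, so that (2) holds. We construct a sequence of distant points of $\mathcal M$, and then show that it contains $s+1$ linearly independent vectors.

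After rescaling and centring the observations, we may assume that $\nu$ has mean zero and that, for some $C_0\ge1$,
$$0\le\kappa(\theta)\le\exp\big(C_0\Psi(|\theta|)\big)\qquad\text{for large }|\theta|. \tag{3}$$
The lower bound in (3) holds for all $\theta$, by Jensen's inequality. Let $K_0\subset\mathcal M$ be a closed ball centred at $0$, and put $p=4(s+1)$.

*Moving the centre.* Suppose that $K$ is a convex body with $K_0\subseteq K\subset\mathcal M$, and that $\theta$ and $L$ satisfy
$$D(\mu,\theta)\le L\qquad\text{for all }\mu\in K. \tag{4}$$
Let $z$ be the centroid of $K$. For any $\theta'$, the function
$$a(\mu)=D(\mu,\theta')-D(\mu,\theta)+L$$
is affine with gradient $\theta-\theta'$, and
$$0\le D(\mu,\theta')\le a(\mu)\le D(\mu,\theta')+L\qquad\text{on }K. \tag{5}$$

First take $\theta'=\theta(\mu')$, where $\mu'=(z+y)/2$ and $y\in K$. Then (5) gives
$$D(z,\theta')\le a(z)\le2a(\mu')\le2L .$$
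Hence $U(z,2L)\ge2^{-s}\,\mathrm{vol}\,K_0$, and by (2)
$$U(z,3L)\ge2^{L/H-1-s}\,\mathrm{vol}\,K_0 .$$
So there are constants $c>0$ and $L_0$, depending only on $H$, $s$ and $K_0$, with the following property. If $L\ge L_0$, some $\mu'\in\mathcal M$ satisfies
$$D(z,\theta(\mu'))\le3L,\qquad|\mu'|\ge e^{cpL}.$$

Now take $\theta'=\theta(\mu')$ for this $\mu'$. By (5), $a(z)\le4L$. A non-negative affine function on a convex body in $\mathbb R^s$ is at most $s+1$ times its value at the centroid (Bonnesen and Fenchel, 1934, §34). Thus $0\le a\le pL$ on $K$, which shows that
$$|(\theta'-\theta)^\top b|\le pL\qquad\text{for all }b\in K-K .$$
Moreover $D(\cdot,\theta')\le pL$ on $K$ and $D(\mu',\theta')=0$. By convexity, (4) holds again with $K$, $\theta$, $L$ replaced by the convex hull of $K\cup\{\mu'\}$, $\theta'$ and $pL$.

Increase $L_0$ so that (4) holds for $K_0$, $\theta_0=0$ and $L_0$, and repeat this step indefinitely. We obtain increasing convex bodies $K_j$, levels $L_j=p^jL_0$ and, for $j\ge1$, points $\mu_j\in K_j$ with natural parameters $\theta_j=\theta(\mu_j)$.

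Let $\|\cdot\|_j$ be the norm with unit ball $K_j-K_j$. These norms decrease with $j$. Write $u_j=\mu_j/|\mu_j|$ and $\ell_j=cL_j/C_0$. Since $0$ and $\mu_j$ both lie in $K_j$, we have, with a constant $C_1$,
$$|\mu_j|\ge e^{C_0\ell_j},\qquad\|u_j\|_j\le e^{-\ell_j},\qquad|(\theta_{i+1}-\theta_i)^\top u|\le C_1\ell_i\|u\|_i\quad(u\in\mathbb R^s). \tag{6}$$

*Using the tails.* Let $\tau$ be the inverse of $\Psi$. For large $j$ and $r=\tau(\ell_j)$, (3) and (6) give $\kappa(ru_j)\le|\mu_j|$. Therefore
$$\theta_j^\top\mu_j=\kappa^*(\mu_j)+\kappa(\theta_j)\ge\kappa^*(\mu_j)\ge r|\mu_j|-\kappa(ru_j)\ge(r-1)|\mu_j| .$$
Writing $\theta_j$ as the sum of its increments, we obtain
$$\tau(\ell_j)-1\le C_1\sum_{i<j}\ell_i\|u_j\|_i. \tag{7}$$

The norms $\|\cdot\|_i$ decrease to a seminorm, and by Dini's theorem they do so uniformly on the Euclidean unit sphere. The value of this seminorm at $u_j$ is at most $e^{-\ell_j}$. Consequently there are numbers $\epsilon_i\to0$ such that $\|u_j\|_i\le\epsilon_i$ for all $j>i$.

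Put $A=3s+3$. Because $\ell_i$ grows geometrically, the terms of (7) with $\ell_i<A\tau(\ell_j)$ add up to $o(\tau(\ell_j))$ as $j\to\infty$. The terms with $\|u_j\|_i<\ell_i^{-2}$ add up to at most $\sum_i\ell_i^{-1}<\infty$. Since $\tau(\ell_j)\to\infty$, there must be some other term. So for every large $j$ there is an $i<j$ with
$$\ell_i\ge A\,\tau(\ell_j),\qquad\|u_j\|_i\ge\ell_i^{-2}. \tag{8}$$
Note that $i\to\infty$ as $j\to\infty$.

*Counting dimensions.* Start from a large index $j_0$ and apply (8) $s$ times, obtaining $j_0>j_1>\dots>j_s$. Write $v_k=u_{j_k}$ and $x=\ell_{j_1}$. We can make $x$ as large as we please.

By condition 2), $\tau^{[s-1]}(x)\ge\log x$. For $s\ge2$ it follows that
$$\ell_{j_s}\ge A\,\tau^{[s-1]}(x)\ge A\log x .$$
For $s=1$ the inequality $\ell_{j_s}\ge A\log x$ is trivial. Thus, by (8) and (6), for $0\le k<s$,
$$\|v_k\|_{j_{k+1}}\ge x^{-2},\qquad\|v_m\|_{j_{k+1}}\le\|v_m\|_{j_m}\le x^{-A}\quad(m>k). \tag{9}$$
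Also, all Euclidean unit vectors have norm $\|\cdot\|_i$ at most a constant $C_2$, for every $i$.

The $s+1$ vectors $v_0,\dots,v_s$ satisfy a non-trivial relation $\sum a_mv_m=0$. Choose $k$ to maximize $|a_k|x^{-3k}$, and normalize so that $a_k=-1$. Then
$$v_k=\sum_{m\ne k}a_mv_m,\qquad|a_m|\le x^{-3}\ \ (m<k),\qquad|a_m|\le x^{3s}\ \ (m>k).$$
If $k=s$, taking Euclidean norms gives $1\le sx^{-3}$. If $k<s$, then (9) gives
$$x^{-2}\le sC_2x^{-3}+sx^{3s-A}=s(C_2+1)x^{-3}.$$
Both are impossible for large $x$. □

For $s=1$, condition 2) is empty and a function $\Psi$ satisfying 1) and 3) always exists. We therefore recover the minimaxity theorem of Girshick and Savage, without going through admissibility. Each further dimension adds one application of (8), and hence one iteration of $\Psi$. We show next that this is not an artefact of the proof.

## 4. Heavier tails: improving on the sample mean

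Condition 2) is now replaced by its opposite:

2′) $\Psi^{[s-1]}(r)\ge e^r$ for all large $r$.

**Theorem 2.** *Let $s\ge2$ and $\varepsilon>0$, and let $\Psi$ satisfy 1) and 2′). There exist a measure $\nu$ as in Section 2 and a constant $c>0$ such that $\Gamma(r)=O(\Psi(r^{1+\varepsilon}))$ and*
$$R_n\le\frac sn-\frac c{n^2}\qquad\text{for every }n\ge1 .$$

The idea is to put $\nu$ on the coordinate axes. On each axis the family behaves like an exponential scale family for long stretches of the parameter, and there shrinkage pays. Between these stretches it must pause, so that the exponential moments stay finite. We stagger the pauses. If all axes pause together, one of them then has very small probability, and a second kind of shrinkage, in the spirit of Clevenson and Zidek (1975), takes over.

**Proof.** Fix the constants
$$k=8(s^2+1),\qquad\zeta=\frac1{4s},\qquad\delta=\frac\zeta{44},\qquad C_3=\frac6\delta+\log\frac{4k}\delta .$$
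We first find a family that works for $n\ge k$.

*The family.* Choose $\gamma$ with $1/(1+\varepsilon)<\gamma<1$, and let $A=2/(1-\gamma)$. Starting from a large $x_1$, define for $j\ge1$
$$x_{j+1}=\Psi(Ax_j),\qquad G_j=e^{x_j},\qquad t_{j+1}=x_j^\gamma .$$
Put $t_1=1$, and $G_j=0$ for $j\le0$. For $j\ge1$ the sequences $G_j$ and $t_j$ increase to infinity.

By 1) and 2′), $x_{j+s-1}\ge\Psi^{[s-1]}(Ax_j)\ge e^{Ax_j}$. Hence $x_{j+s-1}^{1-\gamma}\ge G_j^2\ge C_3G_j$ if $x_1$ is large enough, that is,
$$\log G_{j+s-1}\ge C_3\,t_{j+s}\,G_j,\qquad j\ge1. \tag{10}$$

For $i=1,\dots,s$, call the numbers $G_j$ with $j\equiv i \pmod s$ the *knots* of axis $i$. They include $0$. Let $\varphi_i$ be the convex piecewise linear function on $[0,\infty)$ with $\varphi_i(0)=0$ and slope $t_j$ on $[G_{j-s},G_j]$, for $j\ge1$, $j\equiv i$. Let $\nu$ be proportional to the measure having density $e^{-\varphi_i(y)}$ on the half-axis $\{ye_i:y>0\}$, for each $i$. Write
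$$\Lambda_i(r)=\int_0^\infty e^{ry-\varphi_i(y)}\,\mathrm dy .$$

Given a large $r$, choose $j$ with $t_j\le r+1<t_{j+1}$. Beyond $G_j$ every $\varphi_i$ has slope greater than $r+1$, so $\Lambda_i(r)\le(G_j+1)e^{rG_j}$. Thus $\kappa$ is finite everywhere, and $\Gamma(r)\le x_j+\log r+O(1)$. Since
$$x_j=\Psi(At_j^{1/\gamma})\le\Psi(r^{1+\varepsilon})$$
for large $r$, the growth condition of the theorem holds.

Under $\mathrm P_\theta$, an observation falls on axis $i$ with probability $w_i$ proportional to $\Lambda_i(\theta_i)$, where $\theta_i$ now denotes the $i$-th coordinate of $\theta$. It then equals $Y_ie_i$, where $Y_i$ has the log-concave density $e^{\theta_iy-\varphi_i(y)}/\Lambda_i(\theta_i)$. Let $m_i$ and $\sigma_i^2$ be the mean and variance of $Y_i$. We use three standard facts:
$$\mathrm EY_i^l\le l!\,m_i^l\quad(l=2,4),\qquad m_i\le\Lambda_i(\theta_i),\qquad|m_i-z_i|\le\sqrt3\,\sigma_i. \tag{11}$$
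Here $z_i$ is a mode of $Y_i$, which we can take to be a knot. The first two facts hold because $Y_i$ has an increasing hazard rate, starting at $1/\Lambda_i(\theta_i)$ (Barlow and Proschan, 1965, Chapter 2). The third holds for every unimodal distribution (Johnson and Rogers, 1951).

Call axis $i$ *active* if $a/\delta\le m_i\le\delta b$ for two consecutive knots $a<b$ of that axis. We claim that, for every $\theta$,
$$\text{either some axis is active, or }\ \min_iw_i\le\frac1{4k}. \tag{12}$$

Indeed, if axis $i$ is not active, it has a knot $G_j>0$ with $\delta G_j<m_i<G_j/\delta$. In that case $\theta_i<t_{j+s}$. For otherwise the density of $Y_i$ would be non-decreasing on $[0,G_{j+s}]$, and (10) would give $m_i\ge G_{j+s}/2\ge G_j/\delta$. By (11) and Markov's inequality,
$$\delta G_j\le\Lambda_i(\theta_i)\le2\int_0^{2m_i}e^{t_{j+s}y}\,\mathrm dy\le\exp(6t_{j+s}G_j/\delta).$$
If no axis is active, we obtain in this way $s$ different indices. If $j$ is the smallest of them, the largest is at least $j+s-1$. The axis belonging to $j$ therefore has probability at most
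$$\frac{\exp(6t_{j+s}G_j/\delta)}{\delta G_{j+s-1}},$$
which is at most $1/(4k)$ by (10). This proves (12).

*Gain and cost.* Write $\langle a,b\rangle=a^\top V^{-1}b$, and $S=\sum_{l\le k}(X_l-\mu)$. For a statistic $g=g(X_1,\dots,X_k)$ define
$$\mathcal G(g)=\mathrm E_\theta\langle g,S\rangle,\qquad\mathcal C(g)=\mathrm E_\theta\langle g,g\rangle .$$
For $n\ge k$, the estimator $\overline X_n-\eta g$ has risk
$$\frac sn-\frac{2\eta}n\,\mathcal G(g)+\eta^2\,\mathcal C(g). \tag{13}$$
We shall find $g$ with $\mathcal G(g)\ge1$ and $\mathcal C(g)$ bounded, for all $\theta$.

*Shrinkage along an axis.* Between consecutive knots $a<b$ of axis $i$, let
$$h_i(y)=\min\{y-a,\ \zeta(b-y)\}.$$
Put $g_i=h_i(y)e_i$ if $X_1=ye_i$, and $g_i=0$ if $X_1$ is on another axis. Define
$$\alpha_i=w_i\sigma_i^2\langle e_i,e_i\rangle,\qquad\beta_i=\mathrm{Cov}(h_i(Y_i),Y_i)/\sigma_i^2,\qquad d_i=m_ie_i-\mu .$$
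Since $V\ge w_i\sigma_i^2e_ie_i^\top$, we have $0\le\alpha_i\le1$. Conditioning on the axis gives
$$\mathcal G(g_i)=\alpha_i\beta_i+w_i\langle e_i,d_i\rangle\,\mathrm Eh_i(Y_i).$$
The same formula holds with $h_i(y)$ replaced by $y$, and its left hand side is then $e_i^\top V^{-1}Ve_i=1$. Hence $w_im_i\langle e_i,d_i\rangle=1-\alpha_i$, and
$$\mathcal G(g_i)=\alpha_i\beta_i+(1-\alpha_i)\frac{\mathrm Eh_i(Y_i)}{m_i},\qquad\mathcal C(g_i)=\alpha_i\frac{\mathrm Eh_i(Y_i)^2}{\sigma_i^2}. \tag{14}$$

Now $h_i(y)$ lies between zero and the distance from $y$ to the nearest knot. By (11),
$$\mathrm Eh_i(Y_i)^2\le\mathrm E(Y_i-z_i)^2\le4\sigma_i^2,$$
so $\mathcal C(g_i)\le4$. Further, $h_i(y)+\zeta y$ is non-decreasing, so $\beta_i\ge-\zeta$. Thus $\mathcal G(g_i)\ge-\zeta$ for all $\theta$.

Suppose axis $i$ is active, with knots $a<b$. Then $m_i$ is at distance at least $(1-\delta)m_i$ from every knot, and (11) gives $\sigma_i\ge m_i/2$. We have $h_i(y)=y-a$ for $a\le y\le\zeta b/2$, and $0\le h_i(y)\le y$ everywhere. Therefore
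$$|h_i(y)-y|\le a+\frac{2y^2}{\zeta b}\qquad\text{for all }y\ge0 .$$
Using (11) once more,
$$\big(\mathrm E(h_i(Y_i)-Y_i)^2\big)^{1/2}\le a+\frac{10m_i^2}{\zeta b}\le\frac{11\delta}\zeta\,m_i=\frac{m_i}4 .$$
It follows that $\beta_i\ge1/2$ and $\mathrm Eh_i(Y_i)/m_i\ge3/4$, so $\mathcal G(g_i)\ge1/2$ by (14). Summing over the axes,
$$\mathcal G\Big(\sum_{i=1}^sg_i\Big)\ge\begin{cases}\ \ 1/4&\text{if some axis is active,}\\-1/4&\text{always.}\end{cases} \tag{15}$$

*Shrinkage away from a rare axis.* Among $X_1,\dots,X_k$, let $N_i$ be the number of observations on axis $i$, and let $Z_i$ be their mean when $N_i\ge1$. Put
$$g_0=\sum_{i:\,N_i\ge1}(Z_i-\overline X_k).$$
This is a linear combination of $X_1,\dots,X_k$ whose random coefficients lie in $[-1,1]$ and add up to zero. We may therefore replace each $X_l$ in it by $X_l-\mu$, and so $\mathcal C(g_0)\le k^2s$.

Since $\langle\overline X_k-\mu,S\rangle$ is non-negative with expectation $s$,
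$$\mathcal G(g_0)\ge\sum_i\mathrm E_\theta\big[1\{N_i\ge1\}\langle Z_i-\mu,S\rangle\big]-s^2 .$$
Condition on which observations fall on axis $i$, their number being $N_i\ge1$. Then $Z_i-\mu$ has mean $d_i$. The other observations are independent of $Z_i$, and for each of them $X_l-\mu$ has mean $-w_id_i/(1-w_i)$. The conditional expectation of $\langle Z_i-\mu,S\rangle$ is thus at least
$$\langle d_i,d_i\rangle\Big(N_i-\frac{(k-N_i)w_i}{1-w_i}\Big)=\langle d_i,d_i\rangle\,\frac{N_i-kw_i}{1-w_i}.$$
For the binomial variable $N_i$ we have $\mathrm E[(N_i-kw_i)1\{N_i\ge1\}]=kw_i(1-w_i)^k$. By Cauchy-Schwarz and (11),
$$\langle d_i,d_i\rangle\ge\frac{(e_i^\top d_i)^2}{V_{ii}}\ge\frac{(1-w_i)^2}{2w_i}.$$
Together these give $\mathcal G(g_0)\ge\frac k2\sum_i(1-w_i)^{k+1}-s^2$. Hence
$$\mathcal G(g_0)\ge\begin{cases}k/4-s^2&\text{if }\min_iw_i\le1/(4k),\\-s^2&\text{always.}\end{cases} \tag{16}$$

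*Conclusion.* Take $g=g_0+\frac k2\sum_{i=1}^sg_i$. In either case of (12), the bounds (15) and (16) give
$$\mathcal G(g)\ge k/8-s^2=1 .$$
Also $\mathcal C(g)\le C_4$, a constant depending only on $s$. Choosing $\eta=1/(C_4n)$ in (13), we find
$$R_n\le\frac sn-\frac1{C_4n^2},\qquad n\ge k .$$

Finally, replace $\nu$ by its $k$-fold convolution. This adds $\log k$ to $\Gamma$, and multiplies $\mu$ and $V$ by $k$. A sample of size $n$ from the new family is distributed as the $n$ block sums of a sample of size $nk$ from the old one, and these sums are sufficient. By the Rao-Blackwell theorem, the new minimax risk is at most
$$kR_{nk}\le\frac sn-\frac1{C_4kn^2}$$
for every $n\ge1$. □

For each $s\ge2$ there are functions $\Psi$ satisfying 1) with $\Psi^{[s-1]}(r)=e^r$ exactly (Kuczma, 1968). Theorems 1 and 2 both apply to any such function, which gives the statement in the abstract.

## 5. Tail conditions and examples

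Say that $\nu$ has *tail $q$* if $\nu\{x:|x|>y\}\le\exp(-yq(y))$ for all large $y$.

**Corollary.**

*(i) In any dimension, if $\nu$ has tail $(\log y)^a$ for some $a>0$, then $R_n=s/n$ for all $n$.*

*(ii) If $s=2$, the same holds when $\nu$ has tail $c\log\log y$ for some $c>0$.*

*(iii) Let $s=2$ and $0<a<1$, or let $s\ge3$ and $a>0$. Then there is a $\nu$ with tail $(\log\log y)^a$ such that $R_n<s/n$ for all $n$.*

**Proof.** For large $r$, let $y_r$ be the point from which $q(y)\ge r+1$. Integrating the tail bound gives
$$\int e^{r|x|}\nu(\mathrm dx)\le e^{ry_r}+r,$$
so that $\Gamma(r)\le\log y_r+O(\log r)$.

In case (i), apply Theorem 1 with $\Psi(r)=r+r^{1/a}$, all of whose iterates grow polynomially. In case (ii), apply it with $\Psi(r)=e^r$.

For (iii), Theorem 2 provides a family with $R_n<s/n$ for all $n$ and $\Gamma(r)=O(\exp(r^b))$ for some $b<1/a$. For $s=2$, use $\Psi(r)=e^r$ and a small $\varepsilon$. For $s\ge3$, use $\Psi(r)=r+\exp(r^{b'})$ with a small $b'>0$; its second iterate already exceeds $e^r$ for large $r$. Applying Markov's inequality to each coordinate and each sign gives
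$$\nu\{|x|>y\}\le2s\exp\big(e^{\Gamma(r)}-ry/\sqrt s\,\big).$$
Take $r=(\frac12\log\log y)^{1/b}$. Then $e^{\Gamma(r)}\le y$ for large $y$, and the required tail follows because $1/b>a$. □

**Example.** *Poisson regression.* Let $Y_1,\dots,Y_N$ be independent Poisson variables with means $\exp(z_l^\top\theta)$, where the design vectors $z_l$ span $\mathbb R^s$. The sufficient statistic $X=\sum z_lY_l$ has in general dependent coordinates. Here
$$\kappa(\theta)=\sum_l\big(e^{z_l^\top\theta}-1\big),$$
so $\Gamma(r)=O(r)$. By Theorem 1, $X$ is exactly minimax for its expectation under normalized loss, for every such design and every $N$. For logistic regression the same conclusion follows from the example in Section 2. □

Our two theorems leave a gap between the growth rates $\Psi(Cr)$ and $\Psi(r^{1+\varepsilon})$, which we have not closed. They also concern classes of families defined by growth. We have not shown, for an individual family, that $\inf_\lambda\widetilde{\mathcal I}(\lambda)>0$ forces $R_n<s/n$ for large $n$. That would make the van Trees inequality a complete test for minimaxity of the sample mean at all sample sizes.

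## 6. References

R. E. Barlow and F. Proschan (1965), *Mathematical Theory of Reliability*, Wiley, New York.

O. Barndorff-Nielsen (1978), *Information and Exponential Families in Statistical Theory*, Wiley, Chichester.

T. Bonnesen and W. Fenchel (1934), *Theorie der konvexen Körper*, Springer, Berlin.

R. Brooks (1981), A relation between growth and the spectrum of the Laplacian, *Math. Z.* **178**, 501–508.

L. D. Brown and L. Gajek (1990), Information inequalities for the Bayes risk, *Ann. Statist.* **18**, 1578–1594.

L. D. Brown and J. T. Hwang (1982), A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, Vol. 1, 205–230. Academic Press, New York.

M. L. Clevenson and J. V. Zidek (1975), Simultaneous estimation of the means of independent Poisson laws, *J. Amer. Statist. Assoc.* **70**, 698–705.

G. Consonni and P. Veronese (1992), Conjugate priors for exponential families having quadratic variance functions, *J. Amer. Statist. Assoc.* **87**, 1123–1127.

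P. Diaconis and D. Ylvisaker (1979), Conjugate priors for exponential families, *Ann. Statist.* **7**, 269–281.

R. D. Gill and B. Y. Levit (1995), Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, *Bernoulli* **1**, 59–79.

M. A. Girshick and L. J. Savage (1951), Bayes and minimax estimates for quadratic loss functions, *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 53–73.

J. L. Hodges and E. L. Lehmann (1951), Some applications of the Cramér-Rao inequality, *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13–22.

N. L. Johnson and C. A. Rogers (1951), The moment problem for unimodal distributions, *Ann. Math. Statist.* **22**, 433–439.

S. Karlin (1958), Admissibility for estimation with quadratic loss, *Ann. Math. Statist.* **29**, 406–436.

M. Kuczma (1968), *Functional Equations in a Single Variable*, PWN, Warsaw.

B. Y. Levit (1980), On asymptotic minimax estimates of the second order, *Theor. Probab. Appl.* **25**, 552–568.

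I. Olkin and M. Sobel (1979), Admissible and minimax estimation for the multinomial distribution and for $k$ independent binomial distributions, *Ann. Statist.* **7**, 284–290.

C. Stein (1956), Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197–206.

M. Tsang (2020), Physics-inspired forms of the Bayesian Cramér-Rao bound, arXiv:2007.04849.
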